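# Subgradients of the minimal time function associated with nonconvex or unbounded sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Qin computed the Fréchet and proximal subdifferentials of the minimal time function associated with a collection of bounded convex sets in a normed space, at points where it is finite and positive. We remove convexity and boundedness in turn. If the sets or the target are bounded, we obtain an exact formula for the Fréchet subdifferential without any convexity. For bounded sets, its proximal analogue holds for all closed targets if and only if the dynamics satisfies an inequality of Łojasiewicz type. This inequality holds for bounded finite unions of convex sets and for bounded semialgebraic sets, but it can fail for a $C^\infty$ arc. For convex, possibly unbounded sets, the original Fréchet formula holds for all closed targets if and only if the support function of the dynamics is continuous on its domain. The original proximal formula holds for all closed targets if and only if this function is, in addition, calm relative to its domain wherever it equals one.

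**Mathematics Subject Classification.** 49J52, 49J53.

**Keywords.** Minimal time function, nonconvex dynamics, unbounded dynamics, subdifferentials, normal cones, Łojasiewicz inequality.

## 1. Introduction

Consider a collection $\mathcal U=\{U_1,\dots,U_m\}$ of nonempty subsets of a real normed space $X$, and a *target*, that is, a nonempty closed set $\Omega\subset X$. Nguyen and Qin [17] introduced the minimal time function
$$T(x)=T_{\mathcal U,\Omega}(x):=\inf\{t_1+\dots+t_m:\ t_i\ge0,\ (x+t_1U_1+\dots+t_mU_m)\cap\Omega\ne\emptyset\}.$$
For $m=1$ this is the classical minimal time function with constant dynamics. Write $\mathcal R(r):=\{y:T(y)\le r\}$, and let $\rho_A$ be the support function of a set $A$. The main results of [17], Theorems 4.6 and 4.3, are stated there for $m=2$. They say that if the $U_i$ are **bounded and convex** and $0<r:=T(x)<\infty$, then
$$\widehat\partial T(x)=\widehat N_{\mathcal R(r)}(x)\cap\{\zeta:\max_i\rho_{U_i}(-\zeta)=1\},\tag{1.1}$$
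$$\partial^P T(x)=N^P_{\mathcal R(r)}(x)\cap\{\zeta:\max_i\rho_{U_i}(-\zeta)=1\}.\tag{1.2}$$

For a single bounded convex set, these formulas go back to Colombo and Wolenski [2] in Hilbert spaces. They were extended by He and Ng [8], Jiang and He [10], and Mordukhovich and Nam [14]; see [1] for topological vector spaces. In [18], Sun and He eliminated the calmness assumption on $T$, and Nam and Cuong [16] did so for $\varepsilon$-subgradients. Ivanov and Thibault [9] treated convex dynamics with a lower semicontinuous terminal cost. Sets of unit directions were studied in [5].

For unbounded convex dynamics, (1.1) is known when the target is convex. Nam, An and Villalobos [15] proved it for bounded convex targets in reflexive spaces and dynamics containing the origin. Cuong, Mordukhovich, Nam and Wells [3] proved it for convex targets and dynamics containing the origin in its interior.

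Without convexity, both inclusions in (1.1) and (1.2) can fail. Take $X=\mathbb R^2$, $U_1=\{(1,0),(0,1)\}$, $U_2=\Omega=\{0\}$ and $x=(-1,0)$. Both subdifferentials equal $\{-1\}\times\mathbb R$, and both normal cones equal $\{\zeta:\zeta_1\le0\}$. Thus $(-1,-2)$ belongs only to the left-hand sides, and $(0,-1)$ only to the right-hand sides. Yet nonconvex sets already occur in Examples 3.3 and 3.4 of [17].

Our goal is to find the correct formulas for nonconvex sets, and the exact range of validity of (1.1) and (1.2) for unbounded convex sets. Define the *velocity set*
$$F:=\Big\{\sum_{i=1}^m t_iu_i:\ u_i\in U_i,\ t_i\ge0,\ \sum_{i=1}^m t_i\le1\Big\}.$$
For $0<r=T(x)<\infty$, call a sequence $(v_k)$ in $F$ *almost optimal* if $\mathrm d(x+rv_k,\Omega)\to0$, and put
$$E(x):=\{\zeta\in X^*:\ \langle\zeta,v_k\rangle\to-1\text{ for every almost optimal sequence }(v_k)\}.$$
We say that a formula holds *for all targets* if it holds for every target and every $x$ with $0<T(x)<\infty$. We prove the following in every normed space.

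* If all the $U_i$ are bounded, or $\Omega$ is bounded, then (Theorem 4.3)
$$\widehat\partial T(x)=\widehat N_{\mathcal R(r)}(x)\cap E(x).\tag{1.3}$$
Under the same assumption, Theorem 4.2 describes $\partial^PT(x)$ exactly.
* If the $U_i$ are bounded, the formula
$$\partial^P T(x)=N^P_{\mathcal R(r)}(x)\cap E(x)\tag{1.4}$$
holds for all targets if and only if $F$ has a Łojasiewicz-type property (Theorem 4.5). This covers bounded finite unions of convex sets and bounded semialgebraic sets. For an arbitrary bounded collection in $\mathbb R^n$, the two sides of (1.4) agree outside a cone of measure zero that does not depend on the target.
* If the $U_i$ are convex, possibly unbounded, then (1.1) holds for all targets if and only if $\rho_F$ is continuous on its domain. For (1.2), the necessary and sufficient condition adds calmness of $\rho_F$, relative to its domain, on $\{\rho_F=1\}$ (Theorem 5.3).

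For bounded convex sets, (1.3) and (1.4) reduce to (1.1) and (1.2). To our knowledge, the nonconvex formulas and the characterizations above are new. The idea of moving a point along a velocity into $\mathcal R(r)$ comes from earlier work, see [14, 16, 17]. We choose the length of this move from the subgradient inequality being tested, which makes preliminary continuity estimates for $T$ unnecessary.

Section 2 fixes notation. Section 3 studies the velocity set and the Łojasiewicz-type property. Sections 4 and 5 treat nonconvex and unbounded collections, respectively.

## 2. Preliminaries

The dual $X^*$ always carries its norm topology. We write $B(x,\delta)$ for an open ball and $\mathbb B_L$ for the closed ball of radius $L$ about the origin. The support function of $A\subset X$ is $\rho_A(p):=\sup_{a\in A}\langle p,a\rangle$.

Let $f:X\to(-\infty,\infty]$ be finite at $x$. Then $\zeta\in\widehat\partial f(x)$ means that, for every $\varepsilon>0$,
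$$f(y)\ge f(x)+\langle\zeta,y-x\rangle-\varepsilon\|y-x\|\quad\text{for all $y$ near $x$}.$$
Similarly, $\zeta\in\partial^Pf(x)$ means that, for some $\sigma>0$,
$$f(y)\ge f(x)+\langle\zeta,y-x\rangle-\sigma\|y-x\|^2\quad\text{for all $y$ near $x$}.$$
The normal cones $\widehat N_A(x)$ and $N^P_A(x)$ are the corresponding subdifferentials of the indicator function of $A$. After increasing $\sigma$, a proximal normal satisfies $\langle\zeta,y-x\rangle\le\sigma\|y-x\|^2$ for *all* $y\in A$. For $r=T(x)<\infty$, the definitions give
$$\partial^PT(x)\subset\widehat\partial T(x)\subset\widehat N_{\mathcal R(r)}(x),\qquad \partial^PT(x)\subset N^P_{\mathcal R(r)}(x).\tag{2.1}$$

If $C\subset X$ is convex, $0\in C$ and $L>0$, then
$$\rho_{C\cap\mathbb B_L}(p)=\min_{q\in X^*}\{\rho_C(q)+L\|p-q\|\}.\tag{2.2}$$
This is the formula for the conjugate of a sum of two convex functions, one of which is continuous at a point where both are finite [19, Thm. 2.8.7].

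*Definable* means definable in an o-minimal structure on the real field. Semialgebraic sets are examples. We use three facts from [4]: a definable subset of $\mathbb R$ is a finite union of points and intervals; a definable family of nonempty sets has a definable selection; and a definable real function on $(0,t_0)$ is monotone near $0$.

## 3. The velocity set of a collection and its basic properties

**Proposition 3.1.**

(i) *For $y\in X$ and $t\ge0$,*
$$T(y)<t\ \Longrightarrow\ (y+tF)\cap\Omega\ne\emptyset\ \Longrightarrow\ T(y)\le t.$$

(ii) *$\rho_F=\max\{0,\rho_{U_1},\dots,\rho_{U_m}\}$. If all the $U_i$ are bounded (respectively, compact or convex), then so is $F$.*

(iii) *If $F$ is convex, then $T(y-tu)\le T(y)+t$ for all $y\in X$, $u\in F$ and $t\ge0$.*

*Proof.* The set $tF$ consists of the sums $\sum t_iu_i$ with $t_i\ge0$ and $\sum t_i\le t$, which gives (i). The set $F$ contains $\{0\}\cup\bigcup U_i$ and lies in its convex hull, with equality to that hull when the $U_i$ are convex. It is also a continuous image of the product of a simplex with $\prod U_i$. This gives (ii). Finally, (iii) follows from (i) and the identity $t'F+tF=(t'+t)F$ for convex $F$ and $t,t'\ge0$. □

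For a nonempty bounded set $A\subset X$, $p\in X^*$, $\sigma>0$ and $v\in A$, put
$$g^A_{p,\sigma}(v):=\sup_{u\in A}\{\langle p,u-v\rangle-\sigma\|u-v\|^2\}\ge0.$$
This is a regularized gap function in the sense of Fukushima [7]. It vanishes exactly when $p$ is a proximal normal to $A$ at $v$ with constant $\sigma$.

**Definition 3.2.** The set $A$ has *property* (L) *at* $p$ if, for every $\sigma>0$, there are $\kappa,\delta>0$ such that
$$(1-\langle p,v\rangle)^2\le\kappa\,g^A_{p,\sigma}(v)\quad\text{for all }v\in A\text{ with }|1-\langle p,v\rangle|<\delta.$$

The square root of the gap plays the role of the norm of a gradient, as in the proximal Polyak–Łojasiewicz inequality of [11]. So (L) is a Łojasiewicz inequality with exponent one. It fails at $p$ exactly when there are $\sigma>0$ and $v_k\in A$ with
$$e_k:=1-\langle p,v_k\rangle\to0,\qquad g^A_{p,\sigma}(v_k)<e_k^2/k.\tag{3.1}$$
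In that case $e_k\ne0$. Property (L) is unchanged by an equivalent renorming, so on $\mathbb R^n$ we use the Euclidean norm.

Part (iii) of the next result is in the spirit of Kurdyka's inequality [12]. We give a direct proof.

**Proposition 3.3.** *All sets in this statement are nonempty and bounded.*

(i) *Convex sets have property* (L) *at every $p$.*

(ii) *Property* (L) *at $p$ is preserved by finite unions.*

(iii) *Definable subsets of $\mathbb R^n$ have property* (L) *at every $p$.*

(iv) *If every $U_i$ has property* (L) *at $p$, then so does $F$.*

*Proof.* We begin with an estimate along segments. Let $\Delta>\operatorname{diam}A$ and $c_0:=\|p\|\Delta+2\sigma\Delta^2$. Suppose $[v,u]\subset A$ and $a:=\langle p,u-v\rangle>0$. Testing the gap with $v+(a/c_0)(u-v)\in A$ gives $g^A_{p,\sigma}(v)\ge a^2/(2c_0)$. Hence, with $c_1:=\sqrt{2c_0}$,
$$[v,u]\subset A\ \Longrightarrow\ \langle p,u-v\rangle\le c_1\sqrt{g^A_{p,\sigma}(v)}.\tag{3.2}$$

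(i) Let $\beta:=\rho_A(p)$. By (3.2), $(\beta-\langle p,v\rangle)^2\le c_1^2g^A_{p,\sigma}(v)$ on $A$. This suffices if $\beta=1$. Otherwise take $\delta:=|\beta-1|/2$, and note that $|1-\langle p,v\rangle|<\delta$ implies $|1-\langle p,v\rangle|\le|\beta-\langle p,v\rangle|$.

(ii) The gap does not decrease when $A$ is enlarged.

(iii) Suppose (3.1) holds, and write $g=g^A_{p,\sigma}$, which is a definable function. For one choice of sign, the definable set
$$\{t>0:\ \exists v\in A,\ \langle p,v\rangle=1\pm t,\ g(v)\le t^2/4\}$$
accumulates at $0$, so it contains an interval $(0,t_0)$. Choose such a point $v(t)$ definably. Its coordinates are bounded and monotone near $0$. Hence the numbers $\ell_j:=\|v(1/j)-v(1/(j+1))\|$, defined for large $j$, are summable.

The values of $p$ at these two points differ by $1/(j(j+1))\ge1/(2j^2)$. The bound on $g$ at the point with the smaller value gives
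$$\frac1{2j^2}-\sigma\ell_j^2\le\frac1{4j^2}.$$
Thus $\ell_j\ge1/(2\sqrt\sigma\,j)$, a contradiction.

(iv) Fix $\sigma>0$. Let $v=\sum_{i=0}^mt_iu_i\in F$, where $u_0=0$, $u_i\in U_i$ for $i\ge1$, $t_i\ge0$ and $\sum_{i=0}^m t_i=1$. Put $a:=\sqrt{g^F_{p,\sigma}(v)}$. As we may take $\kappa\ge1$, it is enough to consider $a<|1-\langle p,v\rangle|<\delta$.

Each segment $[v,u_i]$ lies in $F$, so $d_i:=\langle p,u_i-v\rangle\le c_1a$ by (3.2). Choose $j$ with $t_j\ge1/(m+1)$. Since $\sum t_id_i=0$, we get $|d_j|\le(m+1)c_1a$. Hence
$$|1-\langle p,u_j\rangle|\le(1+(m+1)c_1)\delta.$$
If $\delta$ is small, independently of $v$, then $j\ne0$ and the inequality in (L) for $U_j$ applies at $u_j$, with some constant $\kappa_j$.

For $u\in U_j$ we have $v+t_j(u-u_j)\in F$. Therefore $a^2\ge t_j(\langle p,u-u_j\rangle-\sigma\|u-u_j\|^2)$, and so $g^{U_j}_{p,\sigma}(u_j)\le(m+1)a^2$. We conclude that
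$$|1-\langle p,v\rangle|\le\Big((m+1)c_1+\sqrt{(m+1)\kappa_j}\Big)a.\qquad\square$$

In finite dimensions, every bounded set has property (L) in almost every direction. The proof combines Minty's parametrization [13] with a Sard-type argument.

**Proposition 3.4.** *For each nonempty bounded $A\subset\mathbb R^n$ there is a cone $Z$ of Lebesgue measure zero such that $A$ has property* (L) *at every $p\notin Z$.*

*Proof.* Taking the closure of $A$ does not change the gap, so assume that $A$ is compact. Let
$$\Gamma_\sigma:=\{(u,q)\in A\times\mathbb R^n:\ g^A_{q,\sigma}(u)=0\}.$$
These sets are closed and increase with $\sigma$. Let $Z$ be the set of all $p$ for which some $\Gamma_\sigma$ contains a sequence $(u_k,q_k)\to(u,p)$ with $u_k\ne u$ and $\|q_k-p\|=o(\|u_k-u\|)$. Scaling $q$ and $\sigma$ together shows that $\lambda Z=Z$ for $\lambda>0$.

To see that $Z$ is null, it suffices to consider one integer $\sigma$. Any two pairs in $\Gamma_\sigma$ satisfy $\langle q-q',u-u'\rangle\ge-2\sigma\|u-u'\|^2$. With $y:=q+3\sigma u$ and $y':=q'+3\sigma u'$, this gives $\|y-y'\|\ge\sigma\|u-u'\|$. Hence $q=Q(y)$ on $\Gamma_\sigma$ for a Lipschitz map $Q$, which we extend to a Lipschitz map $\mathbb R^n\to\mathbb R^n$.

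A sequence as in the definition of $Z$ gives $y_k\to y$ with $y_k\ne y$, $Q(y)=p$ and $\|Q(y_k)-Q(y)\|=o(\|y_k-y\|)$. Thus $Q$ is either not differentiable at $y$ or has a singular derivative there. By Rademacher's theorem and the area formula [6], $Q$ maps the set of such points to a null set.

Now suppose (3.1) holds. We show that $p\in Z$. Let $u_k$ maximize $\langle p,\cdot\rangle-2\sigma\|\cdot-v_k\|^2$ over $A$. Comparison with $v_k$ gives $\sigma\|u_k-v_k\|^2\le g^A_{p,\sigma}(v_k)$, so $\|u_k-v_k\|=o(|e_k|)$. Put $q_k:=p-4\sigma(u_k-v_k)$. Expanding the squares in the maximality inequality shows that $(u_k,q_k)\in\Gamma_{2\sigma}$.

Along a subsequence, $u_k\to u$ with $\langle p,u\rangle=1$. For large $k$ we have $\|p\|\,\|u_k-u\|\ge|1-\langle p,u_k\rangle|\ge|e_k|/2$, while $\|q_k-p\|=o(|e_k|)$. Hence $p\in Z$. □

Smoothness does not imply (L).

**Example 3.5.** Let $\phi(s):=\alpha\exp(-1/s^2)\sin(1/s)$ and $\phi(0):=0$, with $\alpha>0$ so small that $|\phi|,|\phi'|,|\phi''|\le1/2$ on $[-1,1]$. Take $m=1$ and the $C^\infty$ arc $U_1:=\{(s,1+\phi(s)):|s|\le1\}$. For $\lambda\in[0,1]$,
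$$1+\phi(\lambda s)-\lambda(1+\phi(s))=(1-\lambda)(1+\phi(s))+\phi(\lambda s)-\phi(s)\ge0,$$
so $F$ lies on or below this arc.

There are critical points $s_k\to0$ of $\phi$ with $\phi(s_k)\ne0$, and $\phi(s)-\phi(s_k)\le(s-s_k)^2$ on $[-1,1]$. For $p=(0,1)$ and $v_k=(s_k,1+\phi(s_k))$, it follows that $g^F_{p,1}(v_k)=0$ and $0\ne e_k\to0$. Thus $F$ does not have property (L) at $p$.

## 4. Subgradients for nonconvex collections

Fix $x$ with $0<r:=T(x)<\infty$. For a given $\zeta\in X^*$, we write
$$e(v):=1+\langle\zeta,v\rangle,\qquad\nu:=1+\|\zeta\|.$$
We shall use the following assumption.

**(B)** All the sets $U_i$ are bounded, or $\Omega$ is bounded.

Under (B), there is $M>0$ such that
$$v\in F,\quad y+tv\in\Omega,\quad\|y-x\|\le1,\quad t\ge r/2\quad\Longrightarrow\quad\|v\|\le M.\tag{4.1}$$
A sequence $(v_k)$ in $F$ is almost optimal exactly when $z_k+rv_k\in\Omega$ for some $z_k\to x$. Under (B), such sequences satisfy $\|v_k\|\le M$ for large $k$. They also exist, since we can choose $v_k\in F$ with $x+(r+1/k)v_k\in\Omega$.

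The following lemma is the common step in our proofs.

**Lemma 4.1.**

(i) *If $v\in F$, $z+rv\in\Omega$, $s>-r$ and $y=z-sv$, then*
$$T(y)-r-\langle\zeta,y-x\rangle\le s\,e(v)-\langle\zeta,z-x\rangle.$$

(ii) *Suppose that $0<\theta\le h:=\|y-x\|$ and*
$$T(y)<r+\langle\zeta,y-x\rangle-\theta.\tag{4.2}$$
*Put $s:=\langle\zeta,y-x\rangle-\theta$. Then $T(y)<r+s$ and $|s|\le\nu h$. For every $v\in X$, the point $z:=y+sv$ satisfies*
$$\|z-x\|\le(1+\nu\|v\|)h,\qquad\theta=\langle\zeta,z-x\rangle-s\,e(v).\tag{4.3}$$

(iii) *If, in* (ii), *assumption* (B) *holds and $h\le\min\{1,r/(2\nu)\}$, then $v$ can be chosen with $v\in F$, $\|v\|\le M$ and $z+rv\in\Omega$.*

*Proof.* Whenever $z=y+sv$, we have
$$s-\langle\zeta,y-x\rangle=s\,e(v)-\langle\zeta,z-x\rangle.$$
In (i), $y+(r+s)v\in\Omega$, so $T(y)\le r+s$ and the identity gives the claim. Part (ii) follows from the identity and the triangle inequality. For (iii), Proposition 3.1(i) gives $v\in F$ with $y+(r+s)v\in\Omega$, and (4.1) applies. □

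We first describe the proximal subgradients.

**Theorem 4.2.** *Assume* (B). *Then $\zeta\in\partial^PT(x)$ if and only if there are $c,\sigma,\delta>0$ such that*
$$\langle\zeta,z-x\rangle+c\,(1+\langle\zeta,v\rangle)^2\le\sigma\|z-x\|^2\tag{4.4}$$
*for all $z\in B(x,\delta)$ and $v\in F$ with $z+rv\in\Omega$.*

*Proof.* Suppose that the proximal subgradient inequality holds on $B(x,2\delta)$ with constant $\sigma_0>0$, where $\delta\le1$. For $(z,v)$ as in the statement, $\|v\|\le M$ and $|e(v)|\le1+M\|\zeta\|$. Choose $c>0$, independent of $(z,v)$, so small that $8\sigma_0M^2c\le1$ and that $s:=-2c\,e(v)$ satisfies $|s|<r$ and $M|s|<\delta$. Lemma 4.1(i) gives
$$\langle\zeta,z-x\rangle+2c\,e(v)^2\le\sigma_0\|z-sv-x\|^2\le2\sigma_0\|z-x\|^2+8\sigma_0M^2c^2e(v)^2.$$
This yields (4.4) with $\sigma=2\sigma_0$.

Conversely, assume (4.4) and fix $\omega>\sigma(1+\nu M)^2+\nu^2/(4c)$. If $\zeta\notin\partial^PT(x)$, there are points $y\ne x$ arbitrarily close to $x$ satisfying (4.2) with $\theta=\omega h^2$. For $h$ small enough, $\theta\le h$, and Lemma 4.1(iii) provides a pair $(z,v)$ to which (4.4) applies. By (4.3),
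$$\omega h^2\le\sigma\|z-x\|^2-c\,e(v)^2-s\,e(v)\le\sigma\|z-x\|^2+\frac{s^2}{4c}<\omega h^2,$$
a contradiction. □

We turn to the Fréchet subdifferential.

**Theorem 4.3.** *Assume* (B). *Then*
$$\widehat\partial T(x)=\widehat N_{\mathcal R(r)}(x)\cap E(x).$$

*Proof.* Let $\zeta\in\widehat\partial T(x)$. By (2.1), we only need to show that $\zeta\in E(x)$. Let $v_k\in F$, $z_k\to x$ and $z_k+rv_k\in\Omega$. Given $\varepsilon>0$, let the Fréchet subgradient inequality hold on $B(x,\delta)$.

Fix $\tau\in(0,r)$ with $\tau M<\delta$, and choose $s_k=\pm\tau$ so that $s_ke(v_k)=-\tau|e(v_k)|$. For large $k$, the point $z_k-s_kv_k$ lies in $B(x,\delta)$. Lemma 4.1(i) then gives
$$\tau|e(v_k)|+\langle\zeta,z_k-x\rangle\le\varepsilon(\|z_k-x\|+\tau M).$$
Thus $\limsup_k|e(v_k)|\le\varepsilon M$. As $\varepsilon$ is arbitrary, $\zeta\in E(x)$.

Conversely, let $\zeta\in\widehat N_{\mathcal R(r)}(x)\cap E(x)$, and suppose that $\zeta\notin\widehat\partial T(x)$. Then there are $\varepsilon\in(0,1)$ and $y_k\to x$ satisfying (4.2) with $\theta_k=\varepsilon h_k$, where $h_k=\|y_k-x\|>0$. For large $k$, take $s_k,v_k,z_k$ from Lemma 4.1(ii) and (iii).

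We have $z_k\in\mathcal R(r)$, and both $\|z_k-x\|$ and $|s_k|$ are $O(h_k)$. In particular, $(v_k)$ is almost optimal, so $e(v_k)\to0$. Now (4.3) gives
$$\varepsilon h_k=\langle\zeta,z_k-x\rangle-s_ke(v_k)\le o(h_k),$$
a contradiction. □

**Corollary 4.4.**

(i) *If the $U_i$ are compact and $\Pi(x):=\Omega\cap(x+rF)$ is the minimal time projection of $x$, then*
$$\widehat\partial T(x)=\{\zeta\in\widehat N_{\mathcal R(r)}(x):\ \langle\zeta,x-w\rangle=r\ \text{ for all }w\in\Pi(x)\}.$$

(ii) *If* (B) *holds, $F$ is convex and $\zeta\in\widehat N_{\mathcal R(r)}(x)$, then $\zeta\in E(x)$ if and only if $\rho_F(-\zeta)=1$. In particular,* (1.1) *holds.*

*Proof.* (i) The set $F$ is compact. Every cluster point of an almost optimal sequence has the form $(w-x)/r$ with $w\in\Pi(x)$. Conversely, each such vector gives a constant almost optimal sequence.

(ii) Let $v_k\in F$, $z_k\to x$ and $z_k+rv_k\in\Omega$. For $u\in F$ and $\lambda\in(0,1)$, convexity gives $z_k+r\lambda(v_k-u)\in\mathcal R(r)$. Given $\varepsilon>0$, the normal inequality with a small fixed $\lambda$ yields
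$$\limsup_k\langle\zeta,v_k-u\rangle\le\varepsilon(M+\|u\|).$$
Since $\varepsilon$ and $u$ are arbitrary, $\langle-\zeta,v_k\rangle\to\rho_F(-\zeta)$. The claim follows because almost optimal sequences exist. □

We can now decide when the proximal normal cone suffices to compute $\partial^PT(x)$.

**Theorem 4.5.** *Let the $U_i$ be bounded and let $\zeta\in X^*$. The following are equivalent.*

(i) *$F$ has property* (L) *at $-\zeta$.*

(ii) *For every target and every $x$ with $0<r=T(x)<\infty$, if $\zeta\in N^P_{\mathcal R(r)}(x)\cap E(x)$, then $\zeta\in\partial^PT(x)$.*

*Consequently,* (1.4) *holds for all targets if and only if $F$ has property* (L) *at every point of $X^*$.*

*Proof.* The inclusion "$\subset$" in (1.4) always holds, by (2.1) and Theorem 4.3. So it is enough to prove the equivalence. Put $p:=-\zeta$.

Assume (i). Let $\zeta\in E(x)$ satisfy $\langle\zeta,y-x\rangle\le\sigma\|y-x\|^2$ on $\mathcal R(r)$, with $\sigma>0$. Suppose $v\in F$ and $z+rv\in\Omega$. For every $u\in F$, the point $z+r(v-u)$ belongs to $\mathcal R(r)$. Hence
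$$\langle\zeta,z-x\rangle+r\langle p,u-v\rangle\le2\sigma\|z-x\|^2+2\sigma r^2\|u-v\|^2.$$
Taking the supremum over $u$, we get
$$\langle\zeta,z-x\rangle+r\,g^F_{p,2\sigma r}(v)\le2\sigma\|z-x\|^2.$$
Since $\zeta\in E(x)$, the quantity $e(v)=1-\langle p,v\rangle$ tends to $0$ uniformly over such pairs as $z\to x$. So (L) gives $g^F_{p,2\sigma r}(v)\ge e(v)^2/\kappa$ for $z$ near $x$. Thus (4.4) holds, and $\zeta\in\partial^PT(x)$.

Now suppose that (i) fails. We construct a target that violates (ii) at $x=0$. Take $\sigma,v_k,e_k$ as in (3.1) with $A=F$. Put $\gamma_k:=e_k^2/k>0$ and $M_0:=\sup_{u\in F}\|u\|$. Discarding finitely many terms, assume that $\langle p,v_k\rangle\ge3/4$ and $32\sigma M_0^2\gamma_k\le1$. Define
$$z_k:=4\gamma_kv_k,\qquad w_k:=v_k+z_k,\qquad\Omega:=\operatorname{cl}\{w_k\}_k.$$
For $u\in F$ and $y=w_k-u$, we have $u-v_k=z_k-y$. Therefore
$$\begin{aligned}\langle\zeta,y\rangle&=\langle p,u-v_k\rangle-\langle p,z_k\rangle\\&\le\gamma_k+2\sigma\|y\|^2+2\sigma\|z_k\|^2-3\gamma_k\ \le\ 2\sigma\|y\|^2-\gamma_k.\end{aligned}\tag{4.5}$$
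Since $F$ is bounded, Proposition 3.1(i) gives $\mathcal R(1)\subset\operatorname{cl}(\Omega-F)$. It follows that
$$\langle\zeta,y\rangle\le2\sigma\|y\|^2\quad\text{for all }y\in\mathcal R(1).\tag{4.6}$$

We claim that $T(0)=1$. We have $T(0)\le1+4\gamma_k$ for every $k$, so $T(0)\le1$. If $T(0)<1$, then $tu\in\Omega$ for some $t\in(0,1)$ and $u\in F$. In that case $-su\in\mathcal R(1)$ for $0<s<1-t$, and (4.6) forces $\langle p,u\rangle\le0$. This is impossible, because $\langle p,\cdot\rangle\ge3/4$ on $\Omega$. Hence $T(0)=1$ and $\zeta\in N^P_{\mathcal R(1)}(0)$.

Next, (4.5) shows that $\mathrm d(w_k,F)>0$ for each $k$. Let $(u_j)$ be almost optimal, and choose $k_j$ with $\|u_j-w_{k_j}\|\to0$. Then $k_j\to\infty$, so $\langle p,u_j\rangle\to1$. Thus $\zeta\in E(0)$.

Finally, if $\zeta\in\partial^PT(0)$, then (4.4) applied to $(z_k,v_k)$ gives $e_k^2=O(\|z_k\|)=O(\gamma_k)$. This contradicts $e_k^2=k\gamma_k$, so (ii) fails. □

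Combining this theorem with the results of Section 3 gives the following.

**Corollary 4.6.** *Let the $U_i$ be bounded.*

(i) *Suppose that each $U_i$ is a finite union of sets, each of which is convex or, when $X=\mathbb R^n$, definable. Then* (1.4) *holds for all targets.*

(ii) *If $X=\mathbb R^n$, the two sides of* (1.4) *agree outside a cone of measure zero that depends only on $\mathcal U$.*

(iii) *For the $C^\infty$ arc of Example 3.5,* (1.4) *fails for some target.*

Corollaries 4.4(ii) and 4.6(i) contain Theorems 4.3 and 4.6 of [17]. Note that no definability of the target is required.

## 5. Subgradients for unbounded convex collections

In this section $F$ is convex, as it is when all the $U_i$ are convex. It need not be bounded or closed. Put
$$\rho:=\rho_F\ge0,\qquad D:=\{\rho<\infty\},\qquad S:=\{\rho=1\}.$$
By Proposition 3.1(ii), the second set on the right of (1.1) and (1.2) is $-S$. We consider two conditions.

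**(C1)** The restriction of $\rho$ to $D$ is continuous.

**(C2)** For each $p\in S$ there are $L,\delta>0$ such that $|\rho(q)-1|\le L\|q-p\|$ for all $q\in D\cap B(p,\delta)$.

The velocity used in Lemma 4.1(iii) may now be arbitrarily large. The first lemma replaces it by a bounded vector, which need not belong to $F$.

**Lemma 5.1.** *Let $p\in D$, $\alpha\ge0$ and $L>0$ satisfy $\rho(p)+\alpha>0$ and*
$$|\rho(q)-\rho(p)|\le\alpha+L\|q-p\|\quad\text{for all }q\in D.\tag{5.1}$$
*If $t>0$, $s\in\mathbb R$, $T(y)<t+s$ and $\eta>0$, then there is $b\in X$ with*
$$\|b\|\le L+1,\qquad T(y+sb)\le t,\qquad s(\langle p,b\rangle-\rho(p))\le(\alpha+\eta)|s|.$$

*Proof.* Let $s\le0$. By (2.2) and (5.1), $\rho_{F\cap\mathbb B_L}(p)\ge\rho(p)-\alpha$. Choose $b\in F\cap\mathbb B_L$ with $\langle p,b\rangle\ge\rho(p)-\alpha-\eta$. Then $T(y+sb)\le T(y)+|s|<t$ by Proposition 3.1(iii).

Let $s>0$. Put $\beta:=\rho(p)+\alpha$ and $K:=\{b\in\mathbb B_L:\langle p,b\rangle\le\beta\}$. By (2.2),
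$$\rho_K(q)=\inf_{\lambda>0}\{\lambda\beta+L\|q-\lambda p\|\}.$$
Applying (5.1) to $q/\lambda$ shows that $\rho\le\rho_K$ on $D$. Hence $(t+s)\rho\le t\rho+s\rho_K$ on all of $X^*$, since the right-hand side is infinite outside $D$. By the separation theorem,
$$(t+s)F\subset\operatorname{cl}(tF+sK).$$
Choose $w\in\Omega$ with $w-y\in(t+s)F$. We can then write $w-y=tu+sb$ with $u\in F$ and $\mathrm d(b,K)$ as small as we please. When this distance is small enough, $b$ has the three required properties. □

The second lemma supplies targets for which $T$ is explicit.

**Lemma 5.2.** *Let $(p_k)$ be a bounded sequence in $S$, and let $c_k\ge1$ with $c_k\to1$. Put*
$$f(y):=\inf_k\{c_k-\langle p_k,y\rangle\},\qquad\Omega:=\{f\le0\}.$$
*Then $\Omega$ is a target, $T=\max\{f,0\}$ and $T(0)=1$.*

*Proof.* The function $f$ is finite and Lipschitz, and $p_k\ne0$. So $\Omega$ is closed and nonempty. If $y+tu\in\Omega$ with $u\in F$ and $t\ge0$, then $0\ge f(y+tu)\ge f(y)-t$. Thus $T\ge\max\{f,0\}$.

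Conversely, let $t>\max\{f(y),0\}$. Since $\rho(p_k)=1$, there are $k$ and $u\in F$ with $c_k-\langle p_k,y\rangle<t\langle p_k,u\rangle$. Then $y+tu\in\Omega$, so $T(y)\le t$. □

**Theorem 5.3.** *Let $F$ be convex.*

(i) *Formula* (1.1) *holds for all targets if and only if* (C1) *holds.*

(ii) *Formula* (1.2) *holds for all targets if and only if* (C1) *and* (C2) *hold.*

*Proof. Sufficiency.* Assume (C1). Continuity at $0$ and homogeneity give $\rho\le L_0\|\cdot\|$ on $D$ for some $L_0$. So for $p,q\in D$ with $\|q-p\|\ge\delta>0$,
$$|\rho(q)-\rho(p)|\le L_0(1+2\|p\|/\delta)\|q-p\|.$$
It follows that, for every $p\in D$ and $\alpha>0$, inequality (5.1) holds with some $L$. If (C2) also holds and $p\in S$, we may take $\alpha=0$.

Let $\zeta=-p\in\widehat\partial T(x)$. The inequality $T(x-su)\le r+s$, for $u\in F$ and $s\downarrow0$, gives $\rho(p)\le1$. Fix $\alpha>0$. For small $s>0$, apply Lemma 5.1 with $y=x$, $t=r-s+s^2$ and $\eta=\alpha$. The resulting vectors $b_s$ are bounded, so
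$$-s+s^2\ge T(x+sb_s)-r\ge-s\langle p,b_s\rangle-o(s)\ge-s(\rho(p)+2\alpha)-o(s).$$
Letting $s\downarrow0$ and then $\alpha\downarrow0$, we get $\rho(p)=1$. Together with (2.1), this proves "$\subset$" in both (1.1) and (1.2).

Next let $\zeta=-p\in\widehat N_{\mathcal R(r)}(x)$ with $p\in S$, and suppose that $\zeta\notin\widehat\partial T(x)$. There are $\varepsilon\in(0,1)$ and $y_k\to x$ satisfying (4.2) with $\theta_k=\varepsilon h_k>0$. Let $s_k$ be as in Lemma 4.1(ii). Lemma 5.1, with $t=r$ and $\alpha=\eta=\varepsilon/(4\nu)$, gives a bounded sequence $(b_k)$ such that
$$z_k:=y_k+s_kb_k\in\mathcal R(r),\qquad-s_ke(b_k)\le\varepsilon h_k/2.$$
By (4.3), $\|z_k-x\|=O(h_k)$ and $\langle\zeta,z_k-x\rangle\ge\varepsilon h_k/2$. This contradicts $\zeta\in\widehat N_{\mathcal R(r)}(x)$, and (1.1) follows.

Assume also (C2). Let $\zeta=-p$ with $p\in S$ and $\langle\zeta,z-x\rangle\le\sigma\|z-x\|^2$ on $\mathcal R(r)$. Take $L$ for which (5.1) holds with $\alpha=0$, and fix
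$$\omega>\sigma(1+\nu(L+1))^2+\nu.$$
Suppose that some $y$ with $0<h=\|y-x\|\le1/\omega$ satisfies (4.2) with $\theta=\omega h^2$. Let $s$ be as in Lemma 4.1(ii). Lemma 5.1, with $t=r$ and $\eta=h$, gives $b$ such that $\|b\|\le L+1$, $y+sb\in\mathcal R(r)$ and $-s\,e(b)\le\nu h^2$. By (4.3),
$$\omega h^2\le\sigma(1+\nu(L+1))^2h^2+\nu h^2,$$
a contradiction. Hence $\zeta\in\partial^PT(x)$, and (1.2) holds.

*Necessity of* (C1). Suppose that (C1) fails. As $\rho$ is lower semicontinuous, there are $q_k\to q$ in $D$ with $0<\rho(q_k)\to\ell\in(\rho(q),\infty]$. The points $p_k:=q_k/\rho(q_k)\in S$ converge to $p:=q/\ell$, where $q/\infty:=0$, and $\rho(p)<1$.

Apply Lemma 5.2 with $c_k:=1+\|p_k-p\|$. Then $T(0)=1$ and
$$T(y)\ge1-\langle p,y\rangle\quad\text{for }\|y\|\le1.$$
So $-p\in\partial^PT(0)\subset\widehat\partial T(0)$, although $p\notin S$. Both (1.1) and (1.2) fail.

*Necessity of* (C2). Suppose that (C1) holds and (C2) fails at $p\in S$. There are $q_k\in D$ such that
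$$0<a_k:=\|q_k-p\|\to0,\qquad|\beta_k-1|>ka_k,\quad\text{where }\beta_k:=\rho(q_k).$$
By (C1), we may assume that $\beta_k\in[1/2,2]$. Apply Lemma 5.2 with $p_k:=q_k/\beta_k$ and $c_k:=1+a_k^2/\beta_k$, so that
$$f(y)=1+\inf_k\frac{a_k^2-\langle q_k,y\rangle}{\beta_k}.$$
Each numerator is at least
$$\langle-p,y\rangle+a_k^2-a_k\|y\|\ge\langle-p,y\rangle-\|y\|^2/4.$$
Thus $T(y)>1$ whenever $\langle-p,y\rangle>\|y\|^2/4$. This shows that $-p\in N^P_{\mathcal R(1)}(0)$.

Choose $b\in X$ with $\langle p,b\rangle=1$, and $s_k=\pm a_k$ with $s_k(\beta_k-1)<-ka_k^2$. Put $y_k:=s_kb$. For large $k$ we have $T(y_k)=f(y_k)$, and hence
$$T(y_k)-1+\langle p,y_k\rangle\le\frac{a_k^2-s_k\langle q_k-p,b\rangle+s_k(\beta_k-1)}{\beta_k}\le\frac{(1+\|b\|-k)\,a_k^2}{\beta_k}.$$
Since $\|y_k\|=a_k\|b\|$, this shows that $-p\notin\partial^PT(0)$. So (1.2) fails. □

**Corollary 5.4.** *Suppose that $U_i=A_i+C_i$, where each $A_i$ is bounded and convex and each $C_i$ is a convex cone containing $0$. This includes all collections of polyhedra in $\mathbb R^n$. Then* (1.1) *and* (1.2) *hold for all targets.*

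*Proof.* On $D$ we have $\rho=\max\{0,\rho_{A_1},\dots,\rho_{A_m}\}$, which is Lipschitz. □

Either condition can fail for a closed convex set in the plane with the origin in its interior.

**Example 5.5.** Let $X=\mathbb R^2$ and $m=1$.

(a) For $U_1=\{(a,b):b\ge a^2-1\}$, we have $\rho(t,-t^2)=1/4+t^2$ when $t\ne0$. So (C1) fails at the origin, and there is a target for which both (1.1) and (1.2) are false. In particular, the result of [3] does not extend to nonconvex targets.

(b) For $U_1=\{(a,b):a<1,\ b<1,\ (1-a)(1-b)\ge1/4\}$, we have $D=[0,\infty)^2$ and $\rho(q)=q_1+q_2-\sqrt{q_1q_2}$ on $D$. Here (C1) holds, while (C2) fails at $(1,0)$. Thus (1.1) holds for all targets, but (1.2) does not.

## 6. Conclusion

When the collection or the target is bounded, convexity is not needed to compute Fréchet subgradients from normals to sublevel sets. One only has to normalize against almost optimal velocities instead of all velocities. For bounded collections, the corresponding proximal formula holds for all targets exactly under property (L). For convex collections, the exact substitutes for boundedness in the formulas of [17] are (C1) in the Fréchet case, and (C1) together with (C2) in the proximal case. Our results do not cover a nonconvex unbounded velocity set combined with an unbounded target, and we have not considered limiting subgradients.
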